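# Ties for first place in multiple-choice collective decision making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many choices can share first place when social interactions break the symmetry between $n\ge3$ equivalent choices. We work in the mean field model of Lee and Lucas, with linear social utility and i.i.d. intrinsic utilities of arbitrary bounded density, and we determine every pattern of ties that a ground state can have. When the symmetry is broken, either fewer than half of the choices share first place, or the choices form two tied groups of equal size. Each such pattern is the ground state for some utility distribution. For metastable states the threshold is two thirds: a symmetry broken equilibrium with at least $2n/3$ tied leaders is always unstable, and every smaller number of leaders is stable for some distribution. In particular, two joint market leaders are never stable among three choices, but can form the ground state among four or more.

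## I. Introduction

Spin models have long served as caricatures of markets in which people imitate one another [1–3]. One of their main lessons is that imitation creates inequality between options that are equally good. Lee and Lucas [4] developed this idea for heterogeneous agents choosing among $n$ options. Their model is a mean field random-field Potts model, and unequal market shares appear in it as spontaneous symmetry breaking (SSB) of the permutation group $\mathrm S_n$.

Much less is known about the form this inequality can take. For Gumbel utilities the model reduces to the Curie–Weiss Potts model, whose SSB ground states have one winner and $n-1$ tied losers [5]. States of the same form have been studied in a particular discrete random field [6]. Lee and Lucas saw a single winner numerically for unimodal utilities, and found hierarchies for bimodal ones. Their quartic Landau theory also allowed several joint winners, but none of their examples had them. Equivariant bifurcation theory gives branches with any number of favored options [7], but symmetry alone does not say which of these a population of utility maximizers can sustain.

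In this paper we ask which ties are possible when the utility distribution is arbitrary. One might expect that a free function's worth of parameters can produce any pattern. Instead there are two sharp limits on the number of joint leaders: $n/2$ for ground states and $2n/3$ for stable states. Below the first limit, the remaining choices can be ranked and tied in any way at all.

Section II defines the model and states the results, and Section III treats two examples. We prove the limit for stable states in Section IV and the limit for ground states in Section V. Section VI constructs distributions showing that both are sharp. Two elementary inequalities and the details of the construction are in the appendices.

## II. The Model

Each agent draws independent intrinsic utilities $U_1,\dots,U_n$ from a cumulative distribution function $F$. The agent picks the choice that maximizes $U_i+q_i$, where $q_i$ is the market share of choice $i$. A positive coupling constant in front of $q_i$ can be absorbed into $F$. Throughout, we assume that $n\ge3$ and that $F$ has a bounded density $F'$.

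### A. The Energy

Up to a constant, the energy of [4] is $E(q)=\frac12|q|^2-M(q)$, where

$$
M(q)=\mathbb E\Big[\max_i(U_i+q_i)-\max_iU_i\Big]=\int du\,\Big[F(u)^n-\prod_iF(u-q_i)\Big]. \tag{1}
$$

The critical points of $E$ on the hyperplane $\sum_iq_i=1$ are the *equilibria*:

$$
q_i=\frac{\partial M}{\partial q_i}=\int du\,F'(u-q_i)\prod_{j\ne i}F(u-q_j). \tag{2}
$$

The Hessian of $E$ is $1-\alpha$, where the rows of $\alpha$ sum to zero and

$$
\alpha_{ij}=-\int du\,F'(u-q_i)F'(u-q_j)\prod_{k\ne i,j}F(u-q_k),\qquad i\neq j. \tag{3}
$$

An equilibrium is *stable* if all eigenvalues of $\alpha$ are below 1, and *unstable* if one of them exceeds 1. A *ground state* is a global minimum of $E$ on the simplex.

Since $M$ is Lipschitz, $E$ attains its minimum over the hyperplane, and Eq. (2) places that minimum in the simplex. Ground states therefore minimize $E$ over the whole hyperplane.

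### B. Patterns of Ties

We say that $q$ has *pattern* $(n_1,\dots,n_r)$ if its distinct values, from largest to smallest, occur $n_1,\dots,n_r$ times. Its residual symmetry is then $\mathrm S_{n_1}\times\dots\times\mathrm S_{n_r}$. We call the $p=n_1$ most popular choices *leaders* and the other $m=n-p$ *followers*, and we number the leaders first.

**Result 1 (ground states).** *For every $F$, the pattern of a ground state is $(n)$, or is $(n/2,n/2)$, or has $n_1<n/2$. Conversely, for each of these patterns there is an $F$ with a smooth, compactly supported density whose ground state is stable, is unique up to permutations, and has that pattern.*

**Result 2 (stable states).** *For every $F$, an equilibrium with $2n/3\le p<n$ leaders is unstable. Conversely, for each $1\le p<2n/3$ there is an $F$ with a smooth, compactly supported density that has a stable equilibrium of pattern $(p,n-p)$.*

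For example, $(2,2)$ and $(1,2,1)$ can be ground states but $(2,1,1)$ cannot. The pattern $(3,2)$ can be stable but is never a ground state.

The free energy of [4] at temperature $T$ is obtained from Eq. (1) by adding independent Gumbel variables of scale $T$ to the $U_i$. Both exclusion statements thus hold at every temperature.

### C. A Sum Rule

Consider an equilibrium with $p<n$, and let $d_i=q_1-q_i$. On the half-line or line $I=\{u:F(u)>0\}$, put $h=F'/F$ and

$$
H(u)=\prod_iF(u+d_i),\qquad \lambda(t)=\int_Idu\,H'(u)\,h(u+t),\quad t\ge0. \tag{4}
$$

Here $H$ is a distribution function with density $H'=H\sum_ih(u+d_i)$. Eq. (2) becomes $q_i=\int_IH(u)h(u+d_i)\,du$. Integrating by parts gives, for every follower $j$,

$$
\int_0^{d_j}\lambda(t)\,dt=\int_Idu\,H'(u)\log\frac{F(u+d_j)}{F(u)}=q_1-q_j=d_j. \tag{5}
$$

The boundary terms vanish because they are bounded by $F^p\log(1/F)$.

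If $p\ge2$, the vector $e_1-e_2$, which splits two leaders, is an eigenvector of $\alpha$. By Eq. (3), its eigenvalue is

$$
\alpha_{11}-\alpha_{12}=\lambda(0). \tag{6}
$$

So equilibrium forces $\lambda$ to average to 1 over each interval $[0,d_j]$, while a stable tie requires $\lambda(0)<1$.

## III. Simple Examples

### A. Log-Concave Distributions

Suppose that $F>0$ everywhere and that $h$ is strictly decreasing, as for logistic, Gaussian and Gumbel utilities. Then $\lambda$ is strictly decreasing, so Eq. (5) has at most one positive solution $d_j$ and forces $\lambda(0)>1$. Hence *every SSB equilibrium has two levels, and it is unstable unless it has a single leader*. This proves the numerical observation of [4] for these distributions.

### B. A Unimodal Hierarchy

Unimodality alone does not give this conclusion. Let $F$ be an equal mixture of centered Gaussians of widths $\delta$ and $1/\delta$. As $\delta\to0$, each utility is near zero with probability $1/2$, and is very positive or very negative with probability $1/4$ each.

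If some utility is very positive, or all are very negative, then in the limit the agent's choice does not depend on $q$. Otherwise the agent takes the most popular choice whose utility is near zero. For $q_1>\dots>q_n$ it follows that $\partial M/\partial q_i$ tends to a constant plus

$$
c_i=\tfrac12\left(\tfrac14\right)^{i-1}\left(\tfrac34\right)^{n-i}.
$$

On this sector of the simplex, $E$ converges uniformly to $\frac12|q|^2-\sum_ic_iq_i$ plus a constant. The limit has the unique minimizer $q_i=c_i+\text{const}$. For small $\delta$, every ground state therefore has pattern $(1,1,\dots,1)$.

## IV. Stability of a Tie

We now prove the first half of Result 2. Assume $p\ge2m>0$. We will show that $\lambda(0)>1$.

Let $T_t\psi(u)=\psi(u+t)$ and $D=\sum_jd_j$, and define the operators

$$
A=p+\sum_{j>p}T_{d_j},\qquad B=\sum_{j>p}\int_0^{d_j}dt\,(1-T_t). \tag{7}
$$

Since $H'=H\cdot Ah$, the sum rule (5) gives

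$$
(\lambda(0)-1)D=\int_Idu\,H\,(Ah)(Bh)=\int_Ids\,H'(s)J(s),\qquad J(s)=\int_s^\infty du\,(Ah)(Bh). \tag{8}
$$

In the second step we wrote $H$ as the integral of $H'$ and used Fubini's theorem. This is allowed because $\int_IH'|Bh|\le(\lambda(0)+1)D$. It now suffices to show that $J(s)>0$ whenever $0<F(s)<1$.

We use the standard link in control theory between positivity in frequency space and positivity on half-lines [8]. Because $m<p$, the operator $A$ is invertible on $L^2(\mathbb R)$, with

$$
A^{-1}=\frac1p\sum_{l\ge0}\Big(-\frac1p\sum_{j>p}T_{d_j}\Big)^l .
$$

All of $A$, $B$ and $A^{-1}$ are built from shifts with $t\ge0$. Their output on $(s,\infty)$ therefore depends only on their input on $(s,\infty)$.

On that half-line, $h$ is nonnegative, bounded and integrable, and it is not almost everywhere zero. Hence $\psi=A^{-1}(\mathbf 1_{(s,\infty)}Ah)$ is a nonzero element of $L^2(\mathbb R)$. It equals $h$ on $(s,\infty)$, and $A\psi$ vanishes to the left of $s$. Plancherel's theorem gives

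$$
J(s)=\int_{\mathbb R}du\,(A\psi)(B\psi)=\int\frac{dk}{2\pi}\,Q(k)\,|\hat\psi(k)|^2 . \tag{9}
$$

The symbols of the two operators are $\hat A=p+\sum_{j>p}e^{ikd_j}$ and $\hat B=D-(\hat A-n)/(ik)$, so

$$
Q(k)=\operatorname{Re}\big(\hat A^*\hat B\big)=D\Big(p+\sum_{j>p}\cos kd_j\Big)-\frac nk\sum_{j>p}\sin kd_j .
$$

This function is even. For $k>0$, put $t_j=kd_j$, and let a bar denote the average over followers. Then

$$
\frac{kQ(k)}{m^2}=\Big[\bar t\,\big(2+\overline{\cos t}\big)-3\,\overline{\sin t}\Big]+\Big(\frac pm-2\Big)\big(\bar t-\overline{\sin t}\big). \tag{10}
$$

The last term is nonnegative because $p\ge2m$. In Appendix A we show that any positive numbers $t_j$ satisfy

$$
3\,\overline{\sin t}<\bar t\,\big(2+\overline{\cos t}\big). \tag{11}
$$

For a single $t$, this is the classical Cusa–Huygens inequality. Thus $Q(k)>0$ for $k\ne0$, so $J(s)>0$ and $\lambda(0)>1$. By Eq. (6), the equilibrium is unstable.

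## V. Ground States

Next we prove the first half of Result 1. Write $q_i=1/n+x_i$, where $x$ lies in $\mathbb V=\{x:\sum_ix_i=0\}$. Up to a constant, $E=\frac12|x|^2-M(x)$. We will show that *if $p\ge n/2$, the reflection $x\to-x$ strictly lowers the energy, unless the pattern is $(n)$ or $(n/2,n/2)$.*

For each $u$, consider the numbers $b_i=F(u-x_i)^{n/2}$. Let $\bar b$, $\sigma$ and $g$ be their mean, standard deviation and geometric mean. Since $\int[F(u)^n-F(u-x_i)^n]\,du=x_i$ and $x\in\mathbb V$, Eq. (1) becomes

$$
M(x)=\int du\,\Big[\frac1n\sum_iF(u-x_i)^n-\prod_iF(u-x_i)\Big]=\int du\,\big[\bar b^2+\sigma^2-g^2\big]. \tag{12}
$$

We compare this with

$$
\Sigma(x)=2\int du\,\sigma^2=\frac2{n^2}\sum_{i<j}\int du\,(b_i-b_j)^2. \tag{13}
$$

Each term depends only on $|x_i-x_j|$, so $\Sigma(-x)=\Sigma(x)$. The comparison rests on two inequalities for nonnegative numbers:

$$
\begin{aligned}
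g^2&\ge\bar b^2-\sigma^2&&\text{if at least half of the }b_i\text{ equal their minimum},\\
g^2&\le\bar b^2-\sigma^2&&\text{if at least half of the }b_i\text{ equal their maximum}.
\end{aligned} \tag{14}
$$

The first is strict unless the $b_i$ are all equal or take two values $n/2$ times each. These inequalities are special cases of bounds of Pinelis [9]. Appendix A gives a short proof, including the strictness.

The leaders have the smallest $b_i$. After the reflection, the same choices have the largest $b_i$. If $p\ge n/2$, Eqs. (12)–(14) therefore give

$$
M(x)\le\Sigma(x)=\Sigma(-x)\le M(-x). \tag{15}
$$

Now order $x_1\ge\dots\ge x_n$ and let $l=\lfloor n/2\rfloor+1$. Unless the pattern is $(n)$ or $(n/2,n/2)$, we have $x_l>x_n$. Then $b_l<b_n$ on a set of $u$ of positive measure, since $\int[F(u-x_n)-F(u-x_l)]\,du=x_l-x_n$. On this set the first inequality of Eq. (14) is strict, so $M(x)<M(-x)$.

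The reflected point may lie outside the simplex. This does not matter, because ground states minimize $E$ over the whole hyperplane. Hence $x$ is not a ground state.

## VI. Landau Theory and Multimodal Distributions

It remains to construct the allowed patterns. The pattern $(n)$ is easy: if $\sup F'<1/n$, Eq. (3) puts all eigenvalues of $\alpha$ below 1, so $E$ is strictly convex. For the other patterns, we design a Landau energy and then reproduce it with a distribution that has many peaks.

### A. Attainable Landscapes

Call a random variable *smooth* if it has a compactly supported $C^\infty$ density. Given i.i.d. copies $X_i$ of a smooth $X$, define

$$
\mathcal M_k^X(x)=\sum_{|S|=k}\mathbb E\Big[\max_{i\in S}(X_i+x_i)-\max_{i\in S}X_i\Big],
$$

where $S$ runs over sets of $k$ choices. This function is convex. Its derivatives of every positive order are bounded, since it is a Lipschitz function convolved with a smooth kernel. With $s_k=\sum_ix_i^k$, consider the functions on $\mathbb V$ of the form

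$$
\mathcal E(x)=\sum_{i<j}(x_i-x_j)^4-\xi s_3-\zeta s_2-a_+\mathcal M_2^X(x)-a_-\mathcal M_n^Y(x), \tag{16}
$$

where $\xi>0$, $\zeta\in\mathbb R$, $a_\pm\ge0$, and $X,Y$ are smooth.

We call a local minimum *nondegenerate* if its Hessian is positive definite. We call it *clean* if, in addition, its symmetry orbit is exactly the set of global minima. Appendix B proves the following statement.

*If $\mathcal E$ has a nondegenerate local minimum, then some smooth utility distribution has a stable equilibrium with the same pattern. If the minimum is clean, this equilibrium can be made the unique ground state, up to permutations.*

We will repeatedly use the *persistence* of such minima. Let $\mathcal E_k\to\mathcal E$ in $C^2$ on compact sets, with all functions invariant under a finite orthogonal group. Near a nondegenerate minimum $x^*$ of $\mathcal E$, the function $\mathcal E_k$ eventually has a unique minimum $x_k\to x^*$, which is nondegenerate. By uniqueness and closeness, $x_k$ has the same stabilizer as $x^*$, and so the same pattern.

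If $x^*$ is clean, uniform convergence shows that on any fixed large ball, the minimizers of $\mathcal E_k$ are eventually the orbit of $x_k$. Cleanness therefore persists whenever the global minimizers stay bounded.

### B. Two Levels

Let $p\le m$, and take

$$
\mathcal E_0(x)=n\sum_i(x_i-m)^2(x_i+p)^2+3(s_2-npm)^2. \tag{17}
$$

On $\mathbb V$ we have $\sum_{i<j}(x_i-x_j)^4=ns_4+3s_2^2$. Up to a constant, $\mathcal E_0$ thus has the form (16) with $\xi=2n(m-p)$ and $a_\pm=0$.

It vanishes only at permutations of the point $x^*$ with $p$ entries $m$ and $m$ entries $-p$. The Hessian there is $2n^3+24\,x^*x^{*\mathsf T}$, so this is a clean minimum of pattern $(p,m)$. If $p=m$, we increase $\xi$ slightly from zero and use persistence. This gives all the two-level ground states in Result 1, and the cases $p\le n/2$ of Result 2.

For $n/2<p<2n/3$, take instead

$$
\sum_{i<j}\big[(x_i-x_j)^4-2(x_i-x_j)^2\big].
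$$

A point of pattern $(p,m)$ with gap 1 is critical, because each summand is. Its Hessian is a graph Laplacian with weight $-4$ within each level and $8$ between levels. The eigenvalues on $\mathbb V$ are $8m-4p$, $8p-4m$ and $8n$, which are all positive. Adding a small $\xi>0$ completes the proof of Result 2.

The window $n/3<p<2n/3$ is already known for local minima of a quartic double well with conserved total [10]. Section IV shows that its upper edge is exact in our model, however far the energy is from quartic.

### C. More Levels

Finally, let $p<m$ and prescribe any pattern $(n_2,\dots,n_r)$ for the followers. We start from $\mathcal E_0$ and use the last two terms of Eq. (16).

A narrow variable $X$ lowers the cost of splitting a tied group in proportion to the size of that group. Since $m>p$, it can bring the followers to the edge of instability while the leaders remain stable. A variable $Y$ with two narrow peaks, separated by the gap between the levels, then makes the leaders exert a potential on each follower. We give this potential wells at prescribed places.

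Appendix C carries this out and obtains a clean minimum of pattern $(p,n_2,\dots,n_r)$. This completes the proof of Result 1.

## VII. Conclusion

For i.i.d. utilities and linear mean field interactions, we have found all patterns of ties that can occur in a ground state, and all numbers of leaders that can occur in a stable state. Listing the smallest group first in Result 1 shows that *every* product $\mathrm S_{n_1}\times\dots\times\mathrm S_{n_r}$ with $\sum_l n_l=n$ is the exact residual symmetry of some ground state. The model thus restricts only the order in which the tied groups are ranked.

The limits involve no parameters, so they can be tested without knowing $F$. A stable market with two equal leaders and one smaller competitor, for instance, must violate one of the model's assumptions.

We have not determined which patterns with three or more levels can be metastable when $n/2\le p<2n/3$. Our constructions also use many peaks, and it would be interesting to know how few are needed.

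## Appendix A: Two Inequalities

### 1. Proof of Eq. (11)

The function $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2$. This proves Eq. (11) for a single $t>0$.

In general we must show that $\omega(t)=3\sin t-\bar t\cos t$ has average less than $2\bar t$. Write

$$
\omega(t)=\sqrt{9+\bar t^{\,2}}\,\sin(t-\varphi),\qquad\varphi=\arctan(\bar t/3).
$$

If $\bar t>\sqrt3$, the amplitude is less than $2\bar t$ and we are done. Otherwise $t_0=\bar t-\varphi$ satisfies $\varphi\le t_0\le\sqrt3-\pi/6<\pi/2$.

The tangent to the sine at $t_0$ lies above the sine on $[-t_0,\infty)$. On $[0,\pi]$ this is concavity, and beyond $\pi$ the tangent exceeds 1. On $[-t_0,0]$ the sine is convex, so it is enough to check the endpoint $-t_0$, where the claim reads $\tan t_0\ge t_0$.

All the points $t_j-\varphi$ lie in this range, and their mean is $t_0$. Averaging the tangent bound gives $\overline{\omega(t)}\le\omega(\bar t)$. Finally, $\omega(\bar t)<2\bar t$ by the case of a single $t$.

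### 2. Proof of Eq. (14)

We may assume $\sigma>0$. The $b_i$ have the same first two moments as the symmetric distribution on the points $b_\pm=\bar b\pm\sigma$. Any quadratic polynomial therefore has the same average under both.

Suppose that at least half of the $b_i$ equal their minimum $c$. The Cauchy–Schwarz inequality gives

$$
(\bar b-c)^2\le\tfrac12\,\overline{(b-c)^2}=\tfrac12\big[\sigma^2+(\bar b-c)^2\big].
$$

Hence $c\ge b_-$, with equality only if the $b_i$ take two values $n/2$ times each.

If $b_-\le0$, then $g^2\ge b_+b_-$ is trivial, and equality forces $c=b_-=0$. If $b_->0$, let $P$ be the quadratic that agrees with $\log$ at $b_-$ and is tangent to it at $b_+$. Since $\log'''>0$, the interpolation error $\log b-P(b)$ has the sign of $(b-b_-)(b-b_+)^2$. Averaging gives $\log g\ge\frac12\log(b_+b_-)$, and equality again forces $c=b_-$.

Now suppose that at least half of the $b_i$ equal their maximum. The same argument gives $b_i\le b_+$. Then $\bar b^2+\sigma^2=\overline{b^2}\le\bar b\,b_+$, so $b_-\ge0$, with strict inequality if all $b_i>0$. If $g=0$ we are done. Otherwise take $P$ tangent to $\log$ at $b_-$ and agreeing with it at $b_+$. The error has the sign of $(b-b_-)^2(b-b_+)\le0$, so $g^2\le b_+b_-$.

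## Appendix B: Realizing the Landau Energy

### 1. Local Expansions

Fix a smooth variable $W$ with density $\rho$, and let $C(t)=\int\rho(u)\rho(u+t)\,du$. Then $C$ has compact support, $0\le C(t)<C(0)$ for $t\ne0$, and $C''(0)=-\int\rho'^2$. On $\mathbb V$ we have $\mathcal M_1^W=0$ and

$$
\mathcal M_2^W(x)=\sum_{i<j}\phi(x_i-x_j),\qquad\phi''=C,\quad\phi(0)=\phi'(0)=0. \tag{B1}
$$

By permutation symmetry, $\mathcal M_k^W=\frac12\gamma_ks_2+R_k$ on $\mathbb V$, where $R_k=O(|x|^3)$, $\gamma_k\ge0$ and $\gamma_2>0$. The bounded derivatives and Eq. (B1) give positive constants $c_1,c_2$ such that

$$
|R_k(x)|\le c_1|x|^2\min(|x|,1),\qquad-R_2(x)\ge c_2|x|^2\min(|x|,1)^2. \tag{B2}
$$

The leading terms are

$$
R_2=-\frac{\int\rho'^2}{24}\sum_{i<j}(x_i-x_j)^4+O(|x|^6),\qquad R_3=\frac{n^2\int\rho^3}{12}\,s_3+O(|x|^4). \tag{B3}
$$

To obtain the second, note that the cubic term of $\mathcal M_3^W$ on $\mathbb R^n$ is a multiple of $\sum_i(x_i-s_1/n)^3$. Applying $\partial_1\partial_2\partial_3$ to this sum gives $12/n^2$. Applying it to $\mathcal M_3^W$ at the origin gives $\int\rho^3$, by Eq. (1).

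### 2. The Distribution

Let $N$ be large and put $\ell=\ell_0N$. The positive constants $\ell_0$ and $\Omega$ will be fixed below. Take $U/\theta$ to be a mixture of translates of the following variables, in increasing order of position:

- one copy of $Y$, with mass $\mu_-=\big(a_-/(\Omega N^4)\big)^{1/n}$;
- $N$ copies of $\ell W$, each with mass $\mu_0=(1-\mu_+-\mu_-)/N$;
- one copy of $X$, with mass $\mu_+=\big(a_+/(\Omega N^4)\big)^{1/2}$.

Once the scale $\theta$ is fixed, we choose the translations so that the peaks of $U$ are separated by gaps longer than 1.

Shares differ by at most 1, so an agent only considers the choices whose utilities lie in the highest occupied peak. The probability that this is one of the $N$ middle peaks, and that it is occupied by exactly a given set of $k$ choices, is

$$
\pi_k=\mu_0^k\sum_{l=0}^{N-1}(\mu_-+l\mu_0)^{n-k}\sim\frac{N^{1-k}}{n-k+1}.
$$

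For $q_i=1/n+\theta x_i$ in the simplex, we therefore have the exact formula

$$
\frac{M(\theta x)}\theta=\sum_{k\ge2}\pi_k\,\ell\,\mathcal M_k^W(x/\ell)+\sum_{k\ge2}\mu_+^k(1-\mu_+)^{n-k}\mathcal M_k^X(x)+\mu_-^n\mathcal M_n^Y(x).
$$

Choose $\theta=\ell^{-1}\sum_{k\ge2}\pi_k\gamma_k-2\zeta/(\Omega N^4)$. For large $N$ this is positive and of order $N^{-2}$. Up to a constant, $\Omega N^4E/\theta$ is then

$$
\mathcal E_N(x)=-\zeta s_2-\Omega N^4\ell\sum_{k\ge2}\pi_kR_k(x/\ell)-a_+\sum_{k\ge2}\mu_+^{k-2}(1-\mu_+)^{n-k}\mathcal M_k^X(x)-a_-\mathcal M_n^Y(x).
$$

By Eq. (B3), the terms containing $R_k$ converge in $C^2$ on compact sets to

$$
\frac{\Omega\int\rho'^2}{24(n-1)\ell_0^3}\sum_{i<j}(x_i-x_j)^4-\frac{\Omega\,n^2\int\rho^3}{12(n-2)\ell_0^2}\,s_3 .
$$

We choose $\ell_0$ and $\Omega$ to make these two coefficients equal to 1 and $\xi$. Then $\mathcal E_N\to\mathcal E$.

It remains to rule out distant minima. With $t=\min(|x|,\ell)$, Eq. (B2) gives

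$$
\mathcal E_N(x)\ge|x|^2(c_3t^2-c_4t-c_4)-c_4|x|,
$$

with positive constants independent of $N$. Since $\mathcal E_N(0)=0$, the global minimizers stay bounded. Since $\theta\to0$, every bounded set of $x$ eventually lies inside the simplex. Persistence now proves the statement of Section VI A.

## Appendix C: Splitting the Followers

Fix a pattern with $r\ge3$ and $p=n_1<m$. Let $\mathbb V_+$ and $\mathbb V_-$ consist of the vectors in $\mathbb V$ supported on the leaders and on the followers, with orthogonal projections $\Pi_\pm$. For $\mathcal E_0$ and $x^*$ as in Section VI B, put

$$
K_\tau=\nabla^2\mathcal E_0(x^*)-\tau(p\Pi_++m\Pi_-),\qquad\tau_*=2n^3/m.
$$

This form is positive definite for $\tau<\tau_*$. At $\tau_*$ it vanishes on $\mathbb V_-$, but it stays positive definite on the orthogonal complement because $p<m$.

### 1. Softening the Tie

For $0<\tau<\tau_*$, let

$$
\mathcal E_1=\mathcal E_0-\frac{\tau\delta}{C(0)}\mathcal M_2^{\delta W}.
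$$

The new term is $O(\delta|x|)$, so the global minimizers approach the orbit of $x^*$ as $\delta\to0$.

By Eq. (B1), the Hessian of the subtracted term is a graph Laplacian with weights $\tau C((x_i-x_j)/\delta)/C(0)\in[0,\tau]$. On a small fixed ball around $x^*$, the weights between leaders and followers vanish for small $\delta$. On that ball the Laplacian is at most $\tau(p\Pi_++m\Pi_-)$, so $\mathcal E_1$ is uniformly convex there.

It follows that $\mathcal E_1$ has a clean minimum $\bar x$ of pattern $(p,m)$. Tied pairs have weight exactly $\tau$, so the Hessian at $\bar x$ tends to $K_\tau$ as $\delta\to0$.

### 2. Choosing the Wells

Choose rationally independent numbers $t_2>\dots>t_r$, and shift them by a common amount so that $\sum_{l\ge2} n_lt_l=0$. Then $k_l=n_l$ is the only integer solution of $\sum_l k_l=m$ and $\sum_l k_lt_l=0$.

Let $w(t)=\prod_l(t-t_l)^2$. Take a smooth, compactly supported cutoff $0\le\chi\le1$ that equals 1 near $[t_r,t_2]$, and a constant $\kappa$ exceeding $w''$ on the support of $\chi$. After multiplying $w$ and $\kappa$ by a common positive factor, $\chi(\kappa-w'')$ is the density of a smooth variable $Z_0$. The function

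$$
w_0(t)=\tfrac12\kappa t^2-\mathbb E(t-Z_0)_+
$$

has $w_0''=\chi w''+(1-\chi)\kappa$, which is positive outside $[t_r,t_2]$. After subtracting an affine function, $w_0$ equals $w$ near this interval and is positive outside it. Affine functions contribute only a constant to a sum over $z\in\mathbb V_-$. Hence $\sum_{j>p}w_0(z_j)$ has a clean minimum on $\mathbb V_-$ with pattern $(n_2,\dots,n_r)$.

By persistence, the same holds for

$$
w_1(t)=\tfrac12\kappa t^2-\mathbb E\Big(t-Z_0-\max_{i\le p}L_i\Big)_+, \tag{C1}
$$

where the $L_i$ are independent copies of a smooth variable $L$ supported close enough to zero. The minimizers stay bounded because the subtracted term is 1-Lipschitz. We fix such an $L$.

### 3. The Magnified Landscape

Let $Z$ be a smooth variable, to be chosen shortly. For a set $S$ of choices that contains a leader, let

$$
\Lambda^S(y)=\mathbb E\max_{i\in S,\ i\le p}(Z_i+y_i).
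$$

For any other $S$, let $\Lambda^S(y)$ be the expected maximum of the variables $L_i+y_i$ for $i\le p$ and $Z_j+y_j$ for $j\in S$. Define

$$
\Lambda_\epsilon=\sum_S\epsilon^{|S|}(1-\epsilon)^{n-|S|}\Lambda^S,\qquad\mathcal Z(y)=\tfrac12y^{\mathsf T}K_\tau y-\eta\Lambda_\epsilon(y). \tag{C2}
$$

The symmetry group is now $\mathrm S_p\times\mathrm S_m$. Write $y=v+z$, with $z\in\mathbb V_-$ and $v$ in its orthogonal complement in $\mathbb V$. Note that $\Lambda^\emptyset$ depends only on $v$ and does not involve $Z$.

Fix $\eta>0$ so small that $\mathcal K(v)=\frac12v^{\mathsf T}K_{\tau_*}v-\eta\Lambda^\emptyset(v)$ is uniformly convex. Its minimizer $v^*$ is constant on the leaders and constant on the followers. Now set

$$
Z=v_1^*-v_n^*-Z_0,\qquad\tau=\tau_*-\epsilon\eta\kappa/m.
$$

Expanding in $\epsilon$ gives

$$
\mathcal Z=\mathcal K(v)+\epsilon\eta\Big[\frac\kappa2|z|^2+\frac{\kappa p}{2m}|\Pi_+v|^2-\sum_i\big(\Lambda^{\{i\}}-\Lambda^\emptyset\big)\Big]+\epsilon^2\mathcal R_\epsilon,
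$$

where $\mathcal R_\epsilon$ is a linear combination of the $\Lambda^S$ with bounded coefficients. For a leader $i$, the term $\Lambda^{\{i\}}$ does not depend on $z$. For a follower $j$ and $v=v^*$, the difference $\Lambda^{\{j\}}-\Lambda^\emptyset$ is the expectation in Eq. (C1) at $t=z_j$.

Substitute $v=v^*+\sqrt\epsilon\,\tilde v$. As $\epsilon\to0$,

$$
\frac{\mathcal Z-\mathcal K(v^*)}\epsilon\ \longrightarrow\ \tfrac12\tilde v^{\mathsf T}\nabla^2\mathcal K(v^*)\,\tilde v+\eta\sum_{j>p}w_1(z_j)+\text{const}
$$

in $C^2$ on compact sets. Since $\mathcal K$ is uniformly convex and each $\Lambda^S$ is Lipschitz, the left side is at least $c_5(|\tilde v|^2+|z|^2)-c_6$, with positive constants independent of small $\epsilon$.

By persistence, for small $\epsilon$ the function $\mathcal Z$ has a clean minimum at which the leaders are tied and the followers have pattern $(n_2,\dots,n_r)$. We fix such an $\epsilon$, which also fixes $\tau\in(0,\tau_*)$.

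### 4. Assembling the Landscape

Take $\delta$ in the first step small, and let $K=\nabla^2\mathcal E_1(\bar x)$. Since $K$ is close to the positive definite form $K_\tau$, the clean minimum of Eq. (C2) persists when $K_\tau$ is replaced by $K$.

Let $d=\bar x_1-\bar x_n>0$. Let $Y$ equal $\delta'L$ with probability $1-\epsilon$ and $d+\delta'Z$ with probability $\epsilon$, and put

$$
\mathcal E=\mathcal E_1-\eta\delta'\mathcal M_n^Y.
$$

Up to a constant, this has the form (16). The new term is $\eta\delta'$-Lipschitz, while $\mathcal E_1$ grows at least quadratically away from the orbit of $\bar x$. After a permutation, every global minimizer is therefore $\bar x+\delta'y$, with $y$ bounded independently of $\delta'$.

Now condition on the set $S$ of choices that draw the upper peak of $Y$. Up to $O(\delta')$, the total utility $Y_i+\bar x_i+\delta'y_i$ is

- $\bar x_1+d$ for a leader in $S$;
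- $\bar x_1$ for a leader outside $S$ or a follower in $S$;
- $\bar x_1-d$ for a follower outside $S$.

For bounded $y$ and small $\delta'$, the maximum is attained in the highest nonempty class. Thus $\mathcal M_n^Y(\bar x+\delta'y)=\delta'\Lambda_\epsilon(y)+\text{const}$ exactly, and as $\delta'\to0$,

$$
\frac{\mathcal E(\bar x+\delta'y)-\mathcal E(\bar x)}{\delta'^2}\ \longrightarrow\ \tfrac12y^{\mathsf T}Ky-\eta\big[\Lambda_\epsilon(y)-\Lambda_\epsilon(0)\big]
$$

in $C^2$ on compact sets. One last use of persistence shows that for small $\delta'$, the landscape $\mathcal E$ has a clean minimum of pattern $(p,n_2,\dots,n_r)$.
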